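# On the Price of Stationarity in Policy Search Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy search in discounted Markov Decision Processes with horizon $H=\frac1{1-\gamma}$, when policies come from an $\epsilon$-approximate greedy operator and a restart distribution covers the optimal policy with coefficient $C_{\pi_*}$. The reference guarantee for a stationary policy in this setting is a loss of order $C_{\pi_*}H^2\epsilon$ (Kakade and Langford, 2002). We reduce it to essentially $(C_{\pi_*}+1+\log H)H\epsilon$, assuming that the operator is also accurate for values of non-stationary policies and on trajectories begun at the initial distribution. The main tool is Renewal Policy Iteration, which turns any history-dependent policy into a randomized stationary one, at a cost that involves no concentrability coefficient. For a fixed number of actions, the number of calls is logarithmic in $\frac1\epsilon$.

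We also prove lower bounds for algorithms that mix and concatenate the answers of the operator, when $\epsilon$ is small and there are many more actions than calls. The term $C_{\pi_*}H\epsilon$ is necessary, with constant one. A stationary output loses $\Omega(\gamma C_{\pi_*}H^2\epsilon)$ if either of the two additional kinds of calls is forbidden. If the algorithm's schedule is fixed in advance, it loses $\Omega(H(\log H)^{1/3}\epsilon)$ even when $C_{\pi_*}=1$, whereas a non-stationary output achieves $O(H\epsilon)$.

## 1 Introduction

Approximate Dynamic Programming is usually analyzed by asking how much an error $\epsilon$, made at each iteration, is amplified in the final policy (Bertsekas and Tsitsiklis, 1996; Munos, 2003). For algorithms built on an approximate greedy operator, the reference result is that of Conservative Policy Iteration (CPI) by Kakade and Langford (2002). CPI returns a stationary policy $\pi$ with
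$$
\mu(v_*-v_\pi)=O(C_{\pi_*}H^2\epsilon),\qquad H=\frac1{1-\gamma}. \tag{1}
$$
Here $\mu$ is the initial distribution, and $C_{\pi_*}$ measures how well a restart distribution $\nu$ covers the optimal policy.

Scherrer (2013, 2014) showed that $C_{\pi_*}$ is the best of a hierarchy of concentrability coefficients. He also showed that Non-Stationary Direct Policy Iteration (NSDPI), an infinite-horizon form of the algorithm of Bagnell et al. (2003), attains (1) up to a factor $\log\frac1\epsilon$ with exponentially fewer iterations. Later work reduced the iteration and sample complexities of CPI (Brukhim et al., 2022; Agarwal et al., 2023; Sherman et al., 2025). To our knowledge, the amplification in (1) has not been improved for this operator and this coefficient.

In several settings, one of the two factors $H$ disappears when the output is non-stationary (Scherrer and Lesner, 2012; Xi and Xie, 2026). Stationary policies can also avoid it with other primitives, such as action values that are accurate in max-norm (Weisz et al., 2022) or a no-regret online learner (Ross and Bagnell, 2014; Swamy et al., 2023). We ask what stationarity costs when one has only a batch greedy operator and ordinary trajectories. Our main result is a stationary policy $\bar\pi$ with
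$$
\mu(v_*-v_{\bar\pi})\le(1+5\eta)\,(C_{\pi_*}+1+\log H)\,H\epsilon \tag{2}
$$
for any chosen $\eta\in(0,1]$. As in (1), $\epsilon$ bounds the errors of the calls that are made. Unlike those of CPI, our calls evaluate non-stationary policies, and some of them start from $\mu$.

In Section 3, we show that NSDPI loses only $C_{\pi_*}H\epsilon$, essentially, when it is stopped at a random iteration. In Section 4, we introduce Renewal Policy Iteration (RPI), which makes any policy stationary at a cost of about $H\epsilon\log H$. This gives (2), a finite-sample version, and a version that preserves several rewards at once. Section 5 shows that both new kinds of calls are needed, and that for fixed schedules the logarithm in (2) cannot be replaced by a constant. We first fix the setting.

## 2 Background

A Markov Decision Process (MDP) has a measurable state space, a finite set of $A$ actions, a kernel $P$, a reward $r(s,a)\in[0,R_{\max}]$ and a discount $\gamma\in(0,1)$. We write $V=HR_{\max}$. A stationary policy $\pi$, possibly randomized, has the Bellman operator $T_\pi v=r_\pi+\gamma P_\pi v$, and $Tv=\max_\pi T_\pi v$. We denote by $\pi_*$ an optimal policy and by $v_*$ its value. The *loss* of a policy $\sigma$ is $\mu(v_*-v_\sigma)$.

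A *word* is a sequence of stationary policies, its *letters*, which are used at successive time steps. A random word is drawn independently of the trajectory, and its value is averaged over that draw. An infinite word with i.i.d. letters is a stationary policy, namely the mixture of these letters.

Given a distribution $\rho$ and a function $v$, the approximate greedy operator returns a stationary policy $\pi=\mathcal G_\epsilon(\rho,v)$ such that
$$
\rho(Tv-T_\pi v)\le\epsilon. \tag{3}
$$
We require (3) only for the calls that are actually made, and we assume $0<\epsilon\le V$.

**Definition 1.** Let $d_{\pi_*,\mu}=(1-\gamma)\mu(I-\gamma P_{\pi_*})^{-1}$. The coefficient $C_{\pi_*}\ge1$ is the least $C$ for which $d_{\pi_*,\mu}\le C\nu$.

**Definition 2.** A *trajectory algorithm* forms words from a given initial policy $\pi_0$, the uniform policy, and the answers received so far.

- In each call, $\rho$ is the law of the state reached from $\mu$ or $\nu$ by a random finite word, called the *roll-in*.
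- In each call, $v$ is the value of a random infinite word, called the *evaluated word*.
- The output is a random infinite word. We call it stationary if its letters are i.i.d.

The algorithm has a *fixed schedule* if the number of calls is set in advance, together with the laws of the indices of the letters in the evaluated words and in the output.

**Remark 1.** A training example for such a call costs one episode: roll in, try one action, and follow the evaluated word. One never needs to return to a visited state. Direct Policy Iteration (DPI; Lazaric et al., 2010), CPI and NSDPI are trajectory algorithms. DPI, NSDPI and CPI with prescribed stepsizes have fixed schedules.

## 3 Randomly Stopped NSDPI

Our first algorithm differs from NSDPI only in which iterate it returns.

> **Algorithm 1: randomly stopped NSDPI**
>
> **input:** $\nu$, $\pi_0$, integers $0\le n<K$
>
> $\sigma_0\leftarrow\pi_0\pi_0\cdots$
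>
> **for** $k=1,\dots,K$: $\quad\pi_k\leftarrow\mathcal G_\epsilon(\nu,v_{\sigma_{k-1}})$ and $\sigma_k\leftarrow\pi_k\sigma_{k-1}$
>
> **return:** the random word $\sigma=\sigma_\kappa$, with $\kappa$ uniform on $\{n+1,\dots,K\}$

**Theorem 1.** *The output of Algorithm 1 satisfies*
$$
\mu(v_*-v_\sigma)\le\frac{K}{K-n}\,C_{\pi_*}H\epsilon+\gamma^nV.
$$

*Proof.* See Appendix A. We average the error recursion of Scherrer (2013) over the iterations before changing measure. ∎

This saves a factor of order $H\log\frac V\epsilon$ over the known $C_{\pi_*}$ bound for the last iterate. It remains to remove the clock from $\sigma$ without giving this factor back.

## 4 Renewal Policy Iteration (RPI)

Let $\sigma$ be any policy, possibly randomized and history-dependent. SEARN (Daumé et al., 2009) replaces an expert by learned policies a little at a time, using the small steps of CPI, and its loss is nearly linear in the horizon. However, its states record the whole past, and its expert can be resumed from any of them.

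Neither property holds here. What $\sigma$ does next depends on a memory that a stationary policy cannot see. An action may be greedy for one content of this memory and very poor for another.

RPI therefore replaces the whole continuation whenever it replaces an action. It fills a table of stationary policies $\pi_{k,i}$, with rows $k\in\{1,\dots,m\}$ and columns $i\ge0$. Each row is a word, trained backwards as in Bagnell et al. (2003). Trained rows are started at random times and interrupt one another. Once all rows are trained, an interruption occurs at every step, so only column $0$ is ever used.

**Definition 3.** Let $J_0,J_1,\dots$ be independent uniform *labels* in $\{1,\dots,m\}$. For $1\le k\le m$ and $i\in\mathbb N\cup\{\infty\}$, call a time $\tau\le t$ *active at $t$* if
$$
J_\tau<k,\qquad\text{or}\qquad J_\tau=k\ \text{ and }\ t-\tau\ge i.
$$
At time $t$, the *hybrid* $h_{k,i}$ follows $\sigma$ if no time is active. Otherwise it uses $\pi_{J_\tau,\,t-\tau}$, where $\tau$ is the latest active time.

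An active time stays active, so $\sigma$ is followed on an initial segment only. By construction,
$$
h_{1,\infty}=\sigma,\qquad h_{k,0}=h_{k+1,\infty},\qquad h_{m,0}=\bar\pi:=\frac1m\sum_{k=1}^m\pi_{k,0}. \tag{4}
$$
The hybrid $h_{k,i}$ uses the entry $(k,i)$ at time $t\ge i$ exactly on the event
$$
B_t=\{J_{t-i}=k\ \text{ and }\ J_{t-i+1},\dots,J_t\ge k\}.
$$

The call that trains this entry is built from the following objects, which involve only entries that are already available.

- **Value.** Draw the labels conditionally on $B_i$. Then $v_{k,i}$ is the value of the random word that $h_{k,i+1}$ prescribes at times $i+1,i+2,\dots$
- **Plain roll-in.** Draw $u\ge0$ with probability $(1-\gamma)\gamma^u$. Draw $J_0,\dots,J_{u-1}$ uniformly and set $J_u=\dots=J_{u+i}=k$. Run $h_{k,i+1}$ from $\mu$ and return the state $s_{u+i}$.
- **Exploring roll-in.** Let $\lambda=1+\frac{A-1}m$. Draw $u$ with probability $(1-\gamma\lambda)(\gamma\lambda)^u$. Draw $J_0,\dots,J_{u-1}$ independently, with probability $\frac A{m\lambda}$ for $k$ and $\frac1{m\lambda}$ for each other label, and set $J_u=\dots=J_{u+i}=k$. Run $h_{k,i}$ from $\mu$, with the uniform policy in place of $\pi_{k,i}$, and return $s_{u+i}$.

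We fix $\eta\in(0,1]$, and choose a real $\ell$ and an integer $m$ such that
$$
\ell\ge1+\log\frac V{\eta\epsilon},\qquad m\ge\frac H\eta\min\Big\{2A,\frac V\epsilon\Big\}. \tag{5}
$$
If $m\ge2AH/\eta$, then $\gamma\lambda<1$ and we let $\rho_{k,i}$ be the law produced by the exploring roll-in. Otherwise we use the plain one. Finally, let $\beta_k=\gamma\big(1-\frac{k-1}m\big)$ and $n_k=\lceil\ell/(1-\beta_k)\rceil$.

> **Algorithm 2: RPI**
>
> **input:** $\mu$, a policy $\sigma$, $\pi_0$, parameters $\eta,\ell,m$
>
> set every entry of the table to $\pi_0$
>
> **for** $k=1,\dots,m$, **for** $i=n_k-1,\dots,0$: $\quad\pi_{k,i}\leftarrow\mathcal G_\epsilon(\rho_{k,i},v_{k,i})$
>
> **return:** $\bar\pi=\frac1m\sum_{k=1}^m\pi_{k,0}$

The analysis involves the constant
$$
L=\frac{\log H}{\gamma}=\sum_{i\ge0}\frac{\gamma^i}{i+1},\qquad1\le L\le1+\log H.
$$

**Theorem 2.** *Under (5), for every policy $\sigma$, RPI makes at most $3mL\ell$ calls. If they satisfy (3), its stationary output satisfies*
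$$
\mu(v_\sigma-v_{\bar\pi})\le(1+5\eta)\,LH\epsilon.
$$

*Proof.* See Appendix B. ∎

**Remark 2.** The proof charges the entry $(k,i)$ with the weight $\omega_{k,i}=\frac Hm\beta_k^i$. With a single row, $v_{1,i}$ is the value of the stationary policy $\pi_{1,i+1}$, as in Policy Iteration, and the weights add up to $H^2$. With many rows, column $i$ has total weight close to $H\gamma^i/(i+1)$, and the weights add up to about $LH$.

Combining the two algorithms gives our main result.

**Corollary 1.** *Under (5), run Algorithm 1 with $n=\lceil H\ell\rceil$ and $K=n+\lceil n/\eta\rceil$, and apply RPI to its output. This is a trajectory algorithm with a fixed schedule and at most $9mL\ell$ calls. If they satisfy (3), then*
$$
\mu(v_*-v_{\bar\pi})\le(1+5\eta)\,(C_{\pi_*}+L)\,H\epsilon.
$$

*Proof.* Theorem 1 bounds the loss of $\sigma$ by $(1+\eta)C_{\pi_*}H\epsilon+\eta\epsilon$, and $K\le6H\ell/\eta\le6m\ell$. Add the bounds of Theorem 2. ∎

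For fixed $\eta$, the number of calls can thus be taken to be $O\big(\min\{A,\frac V\epsilon\}\,HL\,(1+\log\frac V\epsilon)\big)$. The output then mixes $O(AH)$ policies, however small $\epsilon$ is.

The operator can be implemented by cost-sensitive classification.

**Corollary 2.** *Let $\Pi\ni\pi_0$ be a finite class of deterministic policies, $\xi\in(0,V]$ and $\delta\in(0,1)$. Take $m=\lceil2AH/\eta\rceil$ and $\ell=1+\log\frac V{\eta\xi}$ in Corollary 1. Let $\epsilon_\Pi$ be the largest value of $\min_{\pi\in\Pi}\rho(Tv-T_\pi v)$ over the calls that can arise when all answers lie in $\Pi$. Answer each call by empirical maximization over $\Pi$ on*
$$
\Big\lceil\frac{10AV^2}{\xi^2}\log\frac{18mL\ell|\Pi|}\delta\Big\rceil
$$
*episodes. With probability at least $1-\delta$, the loss is at most $(1+5\eta)(C_{\pi_*}+L)H(\epsilon_\Pi+\xi)$.*

*Proof.* See Appendix C. ∎

Every policy has the same discounted occupancy measure as some stationary policy (see Altman, 1999), but the usual construction needs the occupancy measure itself. RPI gives an approximate form of this fact from greedy calls and estimated returns. It applies, for example, to the mixtures of policies produced in constrained reinforcement learning (Miryoosefi et al., 2019).

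**Theorem 3.** *Let $r^1,\dots,r^N$ be rewards in $[0,R_{\max}]$, with values $v^1,\dots,v^N$. Assume (5) and $m\ge\frac{V^2\log N}{2\eta^2\epsilon^2}$. Suppose that each call of RPI satisfies (3) for a convex combination of the rewards that we choose. Suppose also that, after call $(k,i)$, each $\mu(v^j_{h_{k,i+1}}-v^j_{h_{k,i}})$ is estimated within $\eta\epsilon\,\omega_{k,i}$. Then the combinations can be chosen so that*
$$
\mu(v^j_\sigma-v^j_{\bar\pi})\le(1+12\eta)\,LH\epsilon\qquad\text{for all }j.
$$

*Proof.* See Appendix D, which also explains how to obtain the estimates. ∎

## 5 Lower Bounds

In this section the number of calls may be arbitrarily large, but it is bounded independently of the MDP. Likewise, a fixed schedule may depend on $\gamma$, $\epsilon$, $R_{\max}$ and $C_{\pi_*}$, but not on the number of states or actions. An *instance* consists of a finite deterministic MDP, distributions $\mu$ and $\nu$, an initial policy, and answers that satisfy (3). Our instances have many more actions than there are calls.

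**Theorem 4.** *Let $C\ge1$, $\eta\in(0,1)$ and $2C\epsilon\le\gamma R_{\max}$. For every trajectory algorithm, even an adaptive and randomized one, there is an instance with $C_{\pi_*}=C$ on which the loss is at least $1-\eta$ times*

*(i) $CH\epsilon$, in all cases;*

*(ii) $(C+\frac\gamma2)H\epsilon$, if the output is stationary.*

*If moreover $2CH\epsilon\le\gamma R_{\max}$, the same holds with*

*(iii) $\frac\gamma2CH^2\epsilon$, if every evaluated word has i.i.d. letters;*

*(iv) $\frac\gamma2CH^2\epsilon$, if the output is stationary and every roll-in starts from $\nu$.*

*Proof.* See Appendix E. ∎

By (i) and Theorem 1, the minimax loss of trajectory algorithms is exactly $C_{\pi_*}H\epsilon$ in this range. By (iii), no choice of stepsizes or roll-ins improves the order of (1) for CPI. Parts (iii) and (iv) together show that Corollary 1 needs both of its new kinds of calls.

Part (ii) leaves open whether stationarity costs more than a constant factor. For fixed schedules, it does.

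**Theorem 5.** *There are universal constants $c,H_0>0$ with the following property. Let $H\ge H_0$ and $\epsilon\log H\le R_{\max}$. For every trajectory algorithm with a fixed schedule and a stationary output, there is an instance with $C_{\pi_*}=1$ on which the loss is at least*
$$
c\,H(\log H)^{1/3}\epsilon.
$$

*Proof.* See Appendix F. By linear programming duality, a guarantee yields a process that rewrites an i.i.d. word into the optimal one, one letter at a time. We show that a typical position must be rewritten $\Omega((\log H)^{1/3})$ times. ∎

## 6 Discussion, Conclusion and Future Work

The table compares the guarantees up to constants, with $\ell=1+\log\frac V\epsilon$. The coefficient $C^{(2)}$ is the all-policy coefficient of Scherrer (2013), which may be infinite when $C_{\pi_*}=1$.

| Algorithm | Stationary | Loss | Calls | Reference |
|---|---|---|---|---|
| DPI | yes | $C^{(2)}H^2\epsilon$ | $H\ell$ | Lazaric et al. (2010) |
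| CPI | yes | $C_{\pi_*}H^2\epsilon$ | $V^2/\epsilon^2$ | Kakade and Langford (2002) |
| NSDPI | no | $C_{\pi_*}H^2\ell\epsilon$ | $H\ell$ | Scherrer (2013) |
| Algorithm 1 | no | $C_{\pi_*}H\epsilon$ | $H\ell$ | Theorem 1 |
| Algorithm 1, then RPI | yes | $(C_{\pi_*}+L)H\epsilon$ | $\min\{A,\frac V\epsilon\}HL\ell$ | Corollary 1 |

The second factor $H$ in (1) is not forced by the stationarity of the output. Once non-stationary policies may be evaluated during training and episodes may start from $\mu$, the cost of stationarity is added to the cost of imperfect coverage instead of multiplying it. When $C_{\pi_*}\gg\log H$, a stationary policy attains the minimax loss of trajectory algorithms, including its leading constant.

The table gives all algorithms the same $\epsilon$, although they make different calls. In particular, $\epsilon_\Pi$ in Corollary 2 may exceed the usual completeness error of CPI, which concerns stationary mixtures only. The lower bounds are also limited in scope. They do not cover methods that combine answers state by state, or MDPs with few actions.

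Two questions remain open. For fixed schedules, the exponent of $\log H$ in the price of stationarity lies between $\frac13$ and $1$, and we have not determined it. We also do not know whether an adaptive or randomized schedule can remove the logarithm.

## References

- N. Agarwal, B. Bullins and K. Singh. Variance-reduced conservative policy iteration. *ALT*, 2023.
- E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.
- J. A. Bagnell, S. Kakade, A. Ng and J. Schneider. Policy search by dynamic programming. *NIPS*, 2003.
- D. Bertsekas and J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- N. Brukhim, E. Hazan and K. Singh. A boosting approach to reinforcement learning. *NeurIPS*, 2022.
- Y.-J. Chang, V. Dani, T. Hayes, Q. He, W. Li and S. Pettie. The energy complexity of broadcast. *PODC*, 2018.
- H. Daumé III, J. Langford and D. Marcu. Search-based structured prediction. *Machine Learning*, 2009.
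- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- A. Lazaric, M. Ghavamzadeh and R. Munos. Analysis of a classification-based policy iteration algorithm. *ICML*, 2010.
- S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík and R. Schapire. Reinforcement learning with convex constraints. *NeurIPS*, 2019.
- R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.
- S. Ross and J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.
- B. Scherrer. On the performance bounds of some policy search dynamic programming algorithms. arXiv:1306.0539, 2013.
- B. Scherrer. Approximate policy iteration schemes: a comparison. *ICML*, 2014.
- B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NIPS*, 2012.
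- U. Sherman, T. Koren and Y. Mansour. Convergence and sample complexity of first-order methods for agnostic reinforcement learning. arXiv:2507.04406, 2025.
- G. Swamy et al. Inverse reinforcement learning without reinforcement learning. *ICML*, 2023.
- U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NIPS*, 2007.
- G. Weisz, A. György, T. Kozuno and C. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*, 2022.
- S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

## Appendix A. Proof of Theorem 1

Let $e_k=Tv_{\sigma_{k-1}}-T_{\pi_k}v_{\sigma_{k-1}}\ge0$. As in Scherrer (2013), we have $v_*-v_{\sigma_k}\le\gamma P_{\pi_*}(v_*-v_{\sigma_{k-1}})+e_k$, and hence
$$
v_*-v_{\sigma_k}\le\sum_{i=0}^{k-1}(\gamma P_{\pi_*})^ie_{k-i}+\gamma^kV.
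$$
Average over $k\in\{n+1,\dots,K\}$. Each pair $(i,k-i)$ occurs at most once and all terms are nonnegative, so
$$
\mu(v_*-v_\sigma)\le\frac1{K-n}\sum_{i\ge0}\mu(\gamma P_{\pi_*})^i\sum_{j=1}^Ke_j+\gamma^nV.
$$
The result follows from $\sum_i\mu(\gamma P_{\pi_*})^i\le HC_{\pi_*}\nu$ and $\nu e_j\le\epsilon$. ∎

## Appendix B. Proof of Theorem 2

Fix an entry $(k,i)$, trained or not. Write $h=h_{k,i+1}$ and $h'=h_{k,i}$, and run both with the same labels. Write $\pi=\pi_{k,i}$, $v=v_{k,i}$ and $e=Tv-T_\pi v\in[0,V]$. The *rule* of a hybrid at a given time is either a table entry or "follow $\sigma$". We set $B_t=\emptyset$ for $t<i$.

**Lemma 1.**

*(a) Outside $B_t$, the hybrids $h$ and $h'$ have the same rule at time $t$. On $B_t$, the rule of $h'$ is $\pi$.*

*(b) On $B_t$, the rules of $h$ at times $\le t$ and those of $h'$ at times $<t$ depend only on $J_0,\dots,J_{t-i-1}$.*

*(c) On $B_t$, the rules of $h$ after time $t$ form a word that depends only on $J_{t-i},J_{t-i+1},\dots$ Conditionally on $B_t$, this word has value $v$.*

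*Proof.* (a) The two sets of times active at $t$ can differ only by $t-i$, and they do so when $J_{t-i}=k$. A time in $(t-i,t]$ is active if and only if its label is below $k$. So the additional time is the latest active one exactly on $B_t$.

(b) On $B_t$, all labels in $[t-i,t]$ are at least $k$. None of these times is old enough to be active for $h$ by time $t$, or for $h'$ before time $t$.

(c) From time $t+1$ on, $t-i$ is active for $h$, so earlier labels and $\sigma$ play no role. Shifting the labels by $t-i$ gives the definition of $v_{k,i}$. ∎

Let $\rho'$ be the law produced by the plain roll-in when $h'$ is run in place of $h$. Let $q(s,a)=r(s,a)+\gamma\int v(s')P(ds'|s,a)$.

**Lemma 2.** *There is a random pair $(s,a)$ with $s\sim\rho'$ such that*
$$
\mu(v_h-v_{h'})=\omega_{k,i}\,\mathbb E\big[q(s,a)-T_\pi v(s)\big]. \tag{6}
$$
*In particular, $\mu(v_h-v_{h'})\le\omega_{k,i}\,\rho'e$ and $|\mu(v_h-v_{h'})|\le\omega_{k,i}V$.*

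*Proof.* Let $g_t$ use the rules of $h'$ before time $t$ and those of $h$ from time $t$ on. A time that is active for $h'$ is active for $h$ one step later, so $g_t$ also follows $\sigma$ on an initial segment only. We have $g_0=h$ and $\mu v_{g_t}\to\mu v_{h'}$.

By Lemma 1(a), $g_t$ and $g_{t+1}$ differ only at time $t$, and only on $B_t$. Condition on $B_t$. This event involves only labels of index at least $t-i$, and these remain independent of the earlier labels. By Lemma 1(b) and (c), under either policy the trajectory up to $(s_t,a_t)$ is therefore independent of the word used after $t$. The expected return from time $t$, given this trajectory, is $q(s_t,a_t)$. Thus
$$
\mu(v_{g_t}-v_{g_{t+1}})=\gamma^t\,\mathbb P(B_t)\;\mathbb E_{g_t}\big[q(s_t,a_t)-T_\pi v(s_t)\,\big|\,B_t\big].
$$
For $t=u+i$, we have $\gamma^t\,\mathbb P(B_t)=\frac1m\beta_k^i\gamma^u=\omega_{k,i}(1-\gamma)\gamma^u$. By Lemma 1(b), setting $J_u=\dots=J_{u+i}=k$ does not change the conditional law of $s_t$. Summing over $u$ gives (6). The two inequalities follow from $0\le q(s,a)\le Tv(s)\le V$. ∎

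The law $\rho'$ depends on the entry being trained, so it cannot be used in the call. The next lemma compares it with $\rho_{k,i}$. The first case is the coupling argument of Kakade and Langford (2002). Uniform exploration, used in the second case, plays a related smoothing role in Sherman et al. (2025).

**Lemma 3.** *If $i<n_k$, then $\rho'e\le(1+\eta)\epsilon$.*

*Proof.* Let $N$ be the number of labels equal to $k$ among $J_0,\dots,J_{u-1}$. Before time $u+i$, the hybrid $h'$ uses the entry $(k,i)$ at most $N$ times, and otherwise it has the same rules as $h$.

Suppose the plain roll-in is used. Then $m\ge HV/(\eta\epsilon)$ by (5). The two runs coincide when $N=0$, and $\mathbb P(N\ge1)\le\mathbb E[u]/m\le H/m$. Hence $\rho'e\le\rho_{k,i}e+HV/m\le(1+\eta)\epsilon$.

Suppose the exploring roll-in is used. A given $(u,J_0,\dots,J_{u-1})$ has probability $(1-\gamma)\gamma^um^{-u}$ in the definition of $\rho'$, and $(1-\gamma\lambda)\gamma^um^{-u}A^N$ in that of $\rho_{k,i}$. Given these variables, the law of the trajectory that uses $\pi$ is at most $A^N$ times the law of the one that uses the uniform policy. Therefore
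$$
\rho'\le\frac{1-\gamma}{1-\gamma\lambda}\,\rho_{k,i}=\frac{\rho_{k,i}}{1-\gamma H(A-1)/m}\le\frac{\rho_{k,i}}{1-\eta/2}\le(1+\eta)\rho_{k,i}.
$$
Since $e\ge0$, the claim follows. ∎

It remains to add up the weights. By (5), $m\ge H/\eta$, so
$$
\Omega:=\sum_{k=1}^m\sum_{i\ge0}\omega_{k,i}=\frac Hm\sum_{j=0}^{m-1}\frac1{1-\gamma+\gamma j/m}\le H\Big(\frac Hm+\int_0^1\frac{dx}{1-\gamma+\gamma x}\Big)\le(1+\eta)LH. \tag{7}
$$
Since $\beta_k^{n_k}\le e^{-\ell}\le\eta\epsilon/V$, the untrained entries have total weight at most $\eta\epsilon\Omega/V$.

The hybrids $h_{k,i}$ and $h_{k,\infty}$ agree before time $i$, so $\mu v_{h_{k,i}}\to\mu v_{h_{k,\infty}}$. By (4), the differences in (6) telescope to $\mu(v_\sigma-v_{\bar\pi})$. Lemmas 2 and 3 give
$$
\mu(v_\sigma-v_{\bar\pi})\le(1+\eta)\epsilon\,\Omega+\eta\epsilon\,\Omega\le(1+5\eta)LH\epsilon.
$$
Finally, the number of calls is $\sum_kn_k\le m+\ell m\Omega/H\le3mL\ell$. ∎

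## Appendix C. Proof of Corollary 2

For a call $(\rho,v)$, an episode draws $s\sim\rho$, plays a uniform action $a$, and then follows an independent copy of the evaluated word. Draw $u$ independently with probability $(1-\gamma)\gamma^u$, and let $Y$ be $H$ times the reward received $u$ steps after $s$.

For $\pi\in\Pi$, the variable $X_\pi=AY\mathbf 1\{\pi(s)=a\}$ lies in $[0,AV]$. Its mean is $\rho T_\pi v$ and its second moment is at most $AV^2$. We return a policy that maximizes the empirical mean of $X_\pi$.

With $M$ episodes, Bernstein's inequality bounds the probability of a deviation larger than $\xi/2$ by $2\exp(-M\xi^2/(10AV^2))$. Take a union bound over $\Pi$ and over the at most $9mL\ell$ calls, each of which uses fresh episodes. With probability at least $1-\delta$, all calls satisfy (3) with $\epsilon=\min\{V,\epsilon_\Pi+\xi\}$. Since $\epsilon\ge\xi$, condition (5) holds and Corollary 1 applies. ∎

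## Appendix D. Proof of Theorem 3

We put exponential weights on the rewards (Freund and Schapire, 1997), as Syed and Schapire (2007) do in apprenticeship learning. Number the calls by $c$. Let $\omega_c$ be the weight of call $c$, and $\Delta_c(j)$ the decrease it causes in the return for $r^j$. Let $\hat\Delta_c(j)$ be the estimate, clipped to $[-\omega_cV,\omega_cV]$. At call $c$, use the reward $\sum_jx_c(j)r^j$, where
$$
x_c(j)\propto\exp\Big(\theta\sum_{c'<c}\hat\Delta_{c'}(j)\Big),\qquad\theta=\frac{2\eta\epsilon m}{HV^2}.
$$
Returns are linear in the reward, so Lemmas 2 and 3 give $\sum_jx_c(j)\hat\Delta_c(j)\le(1+2\eta)\epsilon\omega_c$. By Hoeffding's lemma and $\omega_c\le H/m$,
$$
\frac1\theta\log\sum_jx_c(j)e^{\theta\hat\Delta_c(j)}\le(1+2\eta)\epsilon\omega_c+\frac{\theta V^2\omega_c^2}2\le(1+3\eta)\epsilon\omega_c.
$$
Summing over $c$, we obtain for every $j$
$$
\sum_c\hat\Delta_c(j)\le\frac{\log N}\theta+(1+3\eta)\epsilon\Omega\le\eta H\epsilon+(1+3\eta)\epsilon\Omega.
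$$
The estimation errors and the untrained entries each add at most $\eta\epsilon\Omega$. By (7), the total is at most $(1+12\eta)LH\epsilon$. ∎

By (6), $\Delta_c(j)/\omega_c$ is a difference of two expected returns in $[0,V]$, and both can be sampled once the call has been answered. If all $N$ rewards are observed, $O\big(\frac{V^2}{\eta^2\epsilon^2}\log\frac{2N}\delta\big)$ episodes give the estimates for one call with probability $1-\delta$.

## Appendix E. Proof of Theorem 4

Suppose the algorithm makes at most $K$ calls. We describe costs $R_{\max}-r$. The actions are $0,1,\dots,K$, a special action $*$, and $A-K-2$ copies of action $0$. The policy $\pi_0$ always plays $0$, and the $k$-th answer always plays $k$.

The states are $z$, $x_p$ and $y_{p,j}$, for $p\in\{0,1\}$ and $0\le j\le K$. The MDP has parameters $b_p,\delta_p\ge0$.

- The state $z$ is absorbing and has no cost.
- At $x_p$, action $*$ is free and leads to $x_1$. Action $j$ costs $b_p/H$ and leads to $y_{p,j}$.
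- The state $y_{p,j}$ is absorbing. There, $*$ costs $b_p/H$, and action $i$ costs $b_p/H+\delta_p\mathbf 1\{i\ge j\}$.

Let $\mu$ be concentrated on $x_0$. Let $\nu$ give the masses $\frac{1-\gamma}C$, $\frac\gamma C$ and $1-\frac1C$ to $x_0$, $x_1$ and $z$. Always playing $*$ is optimal and costs nothing from $x_0$. Hence $C_{\pi_*}=C$, and the loss of a policy is its discounted cost from $x_0$.

Assume first that the uniform policy is never used. The cost from $x_p$ of a random word $w_0w_1\cdots$ is
$$
b_p+\delta_p\sum_{t\ge1}\gamma^t\,\mathbb P(w_t\ge w_0). \tag{8}
$$
This is at least $b_p$. If the letters are i.i.d., it is at least $b_p+\gamma H\delta_p/2$ by symmetry.

Consider call $k$, and let $B$ be the cost from $x_1$ of the evaluated word. All its letters are below $k$. At $x_p$, playing $k$ and then this word costs exactly $b_p$. Any other numbered action costs at least $b_p$, and $*$ costs $\gamma B$. On $x_p$ and the states $y_{p,j}$, the greedy error of action $k$ is therefore at most
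$$
E_p=\max\{\delta_p,\ b_p-\gamma B\}.
$$
Numbered actions preserve the index $p$. So (3) holds for roll-ins from $\mu$ if $E_0\le\epsilon$, and for roll-ins from $\nu$ if $(1-\gamma)E_0+\gamma E_1\le C\epsilon$.

*Parts (i) and (ii).* Take $b_1=H(C-1+\gamma)\epsilon/\gamma$, $\delta_1=0$, $b_0=\epsilon+\gamma b_1=CH\epsilon$ and $\delta_0=\epsilon$. Then $B=b_1$, $E_0=\epsilon$ and $E_1=b_1/H$, so both conditions hold. Equation (8) gives both bounds.

*Part (iii).* Take $b_0=b_1=\gamma CH^2\epsilon/2$, $\delta_0=0$ and $\delta_1=C\epsilon/\gamma$. The evaluated words have i.i.d. letters, so $\gamma B\ge\gamma b_1+\gamma CH\epsilon/2=b_1$. Thus $E_0=0$ and $E_1=C\epsilon/\gamma$, and both conditions hold. Every output loses $b_0$.

*Part (iv).* Take $b_0=b_1=\delta_1=0$ and $\delta_0=CH\epsilon$. The condition for $\nu$ holds, and (8) gives the bound.

In each case, the assumption on $\epsilon$ keeps the costs in $[0,R_{\max}]$.

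Now allow the uniform policy. Replacing it by $\pi_0$ in a word changes the value by at most $HV(K+1)/A$, and it preserves the i.i.d. property. Moreover, a roll-in passes from index $p=0$ to index $p=1$ with probability at most $1/A$. Multiply all parameters by $1-\eta/2$ and take $A$ large enough. Then (3) holds, and the loss is at least $1-\eta$ times the stated value. ∎

## Appendix F. Proof of Theorem 5

The notation of this appendix is local. As in Appendix E, the actions are $\Sigma=\{0,\dots,K,*\}$ together with many copies of $0$. The initial policy plays $0$, and the $k$-th answer plays $k$. We replace the uniform letter by $0$ and account for this at the end of Step 1.

Let $w$ be the law of a letter of the output. Let $q_k(s)$ be the probability that the word evaluated at call $k$ begins with the string $s$. It vanishes unless all letters of $s$ are numbers below $k$. Since the schedule is fixed, $w$ and the $q_k$ do not depend on the MDP.

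Let $n=\lfloor H/2\rfloor$, so that $\gamma^n\ge\frac12$. For an integer $G\ge1$, put
$$
\delta=\frac1{32G4^G},\quad\zeta=\delta\Big(\frac\delta{G^2}\Big)^G,\quad N=\Big\lceil\frac{G2^G}\zeta\Big\rceil+1,\quad h=\lfloor32\log N\rfloor+1,\quad B=2^h.
$$
Then $\log B=O(G^2)$. Take the largest $G$ with $B^G\le n/32$. For $H$ large, we have $c'(\log H)^{1/3}\le G\le\log H$ with a universal $c'>0$.

### Step 1: A linear program

The states are the strings over $\Sigma$ of length at most $n$. At a string shorter than $n$, an action appends its letter at no cost. A string $x$ of length $n$ is absorbing and costs $\epsilon f(x)/(2H)$ per step, where
$$
0\le f\le Gn/2,\qquad f(*^n)=0. \tag{9}
$$
These costs are at most $\epsilon G\le R_{\max}$. The distribution $\mu$ is concentrated on the empty string, from which playing $*$ forever is optimal. We take $\nu=d_{\pi_*,\mu}$.

For $k\ge1$, call a string $p$ of length less than $n$ *$k$-admissible* if it consists of some stars followed by numbers below $k$. A roll-in for call $k$ ends at such a string, or at an absorbing state, where the greedy error is zero. So every call has error at most $\epsilon/2$ provided that
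$$
\sum_{|s|=n-|p|-1}q_k(s)\big(f(pks)-f(pas)\big)\le1 \tag{10}
$$
for all $k\ge1$, all $k$-admissible $p$ and all $a\in\Sigma$.

Let $W$ be the maximum of $\sum_xw^{\otimes n}(x)f(x)$ under (9) and (10). A maximizer gives an instance with loss at least $\epsilon W/4$. Restoring the uniform letter changes values by at most $HV(K+1)/A$, and roll-ins by at most $n(K+1)/A$ in total variation. Both changes vanish as $A\to\infty$.

It therefore suffices to prove $W\ge Gn/32$. Suppose that $W<Gn/32$.

### Step 2: The dual as a random process

The program is feasible and bounded. By duality, there are multipliers $\lambda_k(p,a)\ge0$ and $\xi(x)\ge0$ with $\sum\lambda+\frac{Gn}2\sum\xi=W$ and
$$
w^{\otimes n}(x)+\mathrm{in}(x)\le\mathrm{out}(x)+\xi(x)\qquad(x\ne*^n). \tag{11}
$$
Here we write $\lambda_k(p)=\sum_a\lambda_k(p,a)$, which is zero for inadmissible $p$, and
$$
\mathrm{out}(x)=\sum_{k,p,s:\ pks=x}\lambda_k(p)q_k(s),\qquad\mathrm{in}(x)=\sum_{k,p,a,s:\ pas=x}\lambda_k(p,a)q_k(s).
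$$
At most one term of $\mathrm{out}(x)$ is nonzero. Indeed, such a term requires that $k$ be the largest number in $x$, that it occur once, and that the stars of $x$ form a prefix.

Consider the following walk on $\Sigma^n$. It starts from $w^{\otimes n}$ and stops at $*^n$. At any other $x$, it *fails* with probability $\xi(x)/(\mathrm{out}(x)+\xi(x))$, where $0/0=1$. Otherwise $x=pks$ as above, and the walk replaces $k$ by $a$ with probability $\lambda_k(p,a)/\lambda_k(p)$.

By (11) and induction on the number of steps, the expected number of visits to $x\ne *^n$ is at most $\mathrm{out}(x)+\xi(x)$. This has three consequences:

- The expected number of moves out of $x$ is at most $\mathrm{out}(x)$.
- The expected total number of moves is at most $W$, so the walk ends almost surely.
- The event $\mathcal E$ that the walk reaches $*^n$ has probability at least $1-\sum\xi\ge\frac{15}{16}$.

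We next separate the moves from the failures. Start from the same string and go through the stages $k=K,\dots,1$. At stage $k$, each site (position) that holds $k$ reads the string $p$ on its left. Using fresh independent draws, it repeats the update $j\mapsto a\sim\lambda_j(p,\cdot)/\lambda_j(p)$ until it holds $*$ or a number below $k$. If an update is undefined, or if this never happens, the site takes the letter $0$.

In this staged process, each prefix evolves on its own as a Markov chain. We build the walk from the same draws and from independent failure coins. As long as the updated site holds a number at least $k$, it still holds the largest number. Hence the walk follows the staged process until it fails.

To let time run forward, rename each letter $k\ge1$ as $\tau=K+1-k$, also in $w$, $q$ and $\lambda$. We say that a site holding $\tau$ *rings* at time $\tau$, and we write $X^\tau$ for the string just before that time. The process resembles a path of processors that try to coordinate while rarely waking up (compare Chang et al., 2018). We use three of its properties.

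**(P1)** On $\mathcal E$, different sites ring at different times, and the last ring of each site comes after all rings of the sites on its left. This holds because the stars always form a prefix.

**(P2)** The expected number of rings, counted on $\mathcal E$, is at most $W$.

**(P3)** Let $\mathbb P_{\tau,p}$ be the law of the first $|p|$ sites started from $p$ at time $\tau$. For any event $F$ about their evolution from time $\tau$ on,
$$
\mathbb P(\mathcal E,\ F,\ X^\tau=p\tau s)\le\lambda_\tau(p)\,q_\tau(s)\,\mathbb P_{\tau,p}(F).
$$
To see this, replace $\mathcal E$ by the larger event that the walk reaches $X^\tau=p\tau s$ and passes its failure coin there. That event has probability at most $\lambda_\tau(p)q_\tau(s)$, and it does not depend on the draws made from time $\tau$ on.

### Step 3: Chains of rings are rarely synchronized

Given sites $u_1<\dots<u_g$, let $\tau_1$ be the first ring of $u_1$, and let $\tau_{j+1}$ be the first ring of $u_{j+1}$ strictly after $\tau_j$ (or $\infty$ if there is none). We call this a *chain*, with *end time* $\tau_g$. On $\mathcal E$, all these times are finite by (P1), and $\tau_{j+1}$ is the letter held by $u_{j+1}$ at time $\tau_j$.

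Step 4 will choose positive integers $d_1,\dots,d_G$ one after another. Let $Y^1_u$ be the first ring of site $u$, and let
$$
Y^{g+1}_u=\max\big\{Y^g_u,\ \text{first ring of }u\text{ strictly after }Y^g_{u-d_g}\big\}. \tag{12}
$$
Put $D_g=1+d_1+\dots+d_{g-1}$. By induction, $Y^g_u$ is the largest end time among at most $2^{g-1}$ chains. Each of them has at most $g$ sites, placed at fixed offsets from $u$ within $(u-D_g,u]$.

Let $I$ be the set of the last $\lceil n/2\rceil$ sites, and let $U$ be uniform on $I$ and independent of the process.

**Lemma 4.** *Let $g\le G$ and $D_g\le B^{g-1}$. There is a nondecreasing function $b$ of time, with at most $N$ values, such that for $D_g\le d\le(B-1)D_g$,*
$$
\mathbb P\big(\mathcal E,\ Y^g_{U-d}<Y^g_U,\ b(Y^g_{U-d})=b(Y^g_U)\big)\le\tfrac1{16}.
$$

*Proof.* Take one of the chains that define $Y^g_U$, with sites $U+o_1<U+o_2<\cdots$ and times $\tau_1,\tau_2,\dots$ Let $Q_j(\tau,\tau')$ be the probability under $q_\tau$ that letter number $o_{j+1}-o_j$ equals $\tau'$. Define sub-probability measures on times by $\varphi_1=w$ and $\varphi_{j+1}=\varphi_jQ_j$.

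Let $\varphi$ be the sum of these measures over all $j$ and all the chains. Its mass is at most $G2^G$. Set $b(\tau)=\lfloor\varphi([1,\tau])/\zeta\rfloor$. This function has at most $N$ values, and for every $z$,
$$
\varphi\{\tau>z:\ b(\tau)=b(z)\}\le\zeta. \tag{13}
$$

Now fix one chain for $Y^g_U$ as above, and one chain for $Y^g_{U-d}$, with end time $Z$. Since $d\ge D_g$, the second chain lies strictly to the left of the first.

Let $Z_{i,\tau}$ be the end time of the left chain when it is started from the first ring after $\tau$ of its $i$-th site. If $Z>\tau$, then $Z=Z_{i,\tau}$ for some $i\le G$. So for $\tau<z$, property (P3) gives
$$
\mathbb P(\mathcal E,\ Z=z,\ \tau_j=\tau,\ \tau_{j+1}=\tau')\le\kappa_j(z,\tau)\,Q_j(\tau,\tau'), \tag{14}
$$
where
$$
\kappa_j(z,\tau)=\frac1{|I|}\sum_{u\in I}\ \sum_{|p|=u+o_j-1}\lambda_\tau(p)\sum_i\mathbb P_{\tau,p}(Z_{i,\tau}=z)
$$
and the chains in each term are placed at $U=u$. The total mass of $\kappa_j$ is at most $GW/|I|\le G^2$.

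We define events $\mathcal E_1=\mathcal E,\ \mathcal E_2,\dots$ recursively. Put $P_j(z,\tau)=\mathbb P(\mathcal E_j,\,Z=z,\,\tau_j=\tau)$. Call $(z,\tau)$ *light* at step $j$ if $P_j(z,\tau)<\delta G^{-2}\kappa_j(z,\tau)$. Light pairs have total $P_j$-mass at most $\delta$. Let $\mathcal E_{j+1}$ be the part of $\mathcal E_j$ on which $\tau_j<Z$ and $(Z,\tau_j)$ is not light. By (14),
$$
P_{j+1}(z,\tau')\le\frac{G^2}\delta\sum_\tau P_j(z,\tau)Q_j(\tau,\tau').
$$
The initial letter at $U+o_1$ has law $w$, and it is independent of $U$ and of the evolution of the sites on its left. Hence $P_1(z,\tau)\le\mathbb P(Z=z)w(\tau)$, and by induction
$$
P_j(z,\tau)\le(G^2/\delta)^{j-1}\,\mathbb P(Z=z)\,\varphi_j(\tau). \tag{15}
$$

Suppose that $\mathcal E$ holds and that the right chain ends after $Z$, with the same value of $b$. Let $j$ be the first index with $\tau_j>Z$. Then $b(\tau_j)=b(Z)$, and all earlier times are strictly below $Z$ by (P1). So either $\mathcal E_j$ holds or a light pair was met earlier. By (13) and (15), this situation has probability at most
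$$
G\delta+G(G^2/\delta)^G\zeta=2G\delta.
$$
There are at most $4^G$ pairs of chains, and $4^G\cdot2G\delta=\frac1{16}$. ∎

### Step 4: Counting the rings

**Lemma 5.** *Let $g\le G$ and $D_g\le B^{g-1}$. There is $d\in\{D_g,2D_g,\dots,(B-1)D_g\}$ such that $\mathbb P(\mathcal E,\ Y^g_{U-d}\ge Y^g_U)\ge\frac1{16}$.*

*Proof.* Suppose not. By Lemma 4 and $\mathbb P(\mathcal E)\ge\frac{15}{16}$, each such $d$ satisfies $\mathbb P\big(b(Y^g_{U-d})<b(Y^g_U)\big)\ge\frac{13}{16}$. Shifting $U$ by at most $BD_g\le n/32$ changes its law by at most $\frac1{16}$ in total variation. Hence in the sequence
$$
b\big(Y^g_{U-(B-1)D_g}\big),\ \dots,\ b\big(Y^g_{U-D_g}\big),\ b\big(Y^g_U\big),
$$
any given term is strictly smaller than any given later term with probability at least $\frac34$.

Take a dyadic block of this sequence. Let $\alpha$ and $\alpha'$ be the empirical laws of its two halves, and let $\Delta$ be their total variation distance. Independent draws $x\sim\alpha$ and $x'\sim\alpha'$ satisfy $x<x'$ with probability at most $\frac12+\Delta$. Therefore $\mathbb E\Delta\ge\frac14$.

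By Pinsker's inequality, the entropy of $(\alpha+\alpha')/2$ exceeds the mean entropy of the two halves by at least $\Delta^2/2$. In expectation, this gain is at least $\frac1{32}$. Summing over the $h$ dyadic levels, the empirical law of the whole sequence has expected entropy at least $h/32>\log N$. This is impossible, since $b$ has at most $N$ values. ∎

Choose $d_1,\dots,d_G$ successively by Lemma 5. This is possible because $D_1=1$ and $D_{g+1}\le BD_g$.

On $\mathcal E$, the times $Y^1_U\le\dots\le Y^{G+1}_U$ are rings of the site $U$. By (12), $Y^{g+1}_U>Y^g_U$ whenever $Y^g_{U-d_g}\ge Y^g_U$. So the expected number of rings of $U$, counted on $\mathcal E$, is at least $G/16$. By (P2), it is at most $W/|I|<G/16$, a contradiction.

Hence $W\ge Gn/32$. For $A$ large enough, the loss is at least $\epsilon Gn/256$, which is at least $c\,H(\log H)^{1/3}\epsilon$ for a universal $c>0$. ∎
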